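# SPECTRAL PEAKS AND THE MEAN SQUARE CONVERGENCE OF THE NORMALIZED LMS ALGORITHM WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized LMS algorithm is considered for a filter with at least three taps and a stationary Gaussian input. If the input is nondeterministic, the homogeneous algorithm is shown to converge exponentially in mean square, at any gain $0<\mu<2$, if and only if the spectral measure has a bounded density.

For every spectrum with a nonzero absolutely continuous part, the mean square error decays at least like $\exp(-c\mu k/\sqrt{1+\mu\Lambda_k})$, where $\Lambda_k$ is the height of the spectrum at resolution $1/k$. The exponent is sharp up to a constant factor, provided a fixed fraction of that height is reached at $0$, at $\pi$, or at a frequency bounded away from both. No mixing is assumed. Tail bounds, a partial extension to non-Gaussian linear inputs, and consequences for tracking and robustness are also given.

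## I. Introduction

An adaptive estimator run at constant gain is judged by how quickly it forgets its errors, and the customary measure of error is the mean square. The designer seldom knows more about the input than its power spectrum. This paper relates the two.

The underlying problem is to fit a model $y_k=X_k'w^*$, where $X_k=(x_k,\dots,x_{k-N+1})'$ is formed from a scalar input $\{x_k\}$. The normalized LMS algorithm [2] is

$$w_{k+1}=w_k+\mu\frac{X_k}{|X_k|^2}(y_k-X_k'w_k). \tag{1}$$

Put $u_k=X_k/|X_k|$, with $u_k=0$ and no update when $X_k=0$. If the model is exact, the error $v_k=w_k-w^*$ equals $\Phi_kv_0$, where

$$\Phi_k=(I-\mu u_{k-1}u_{k-1}')\cdots(I-\mu u_0u_0'). \tag{2}$$

We say that (2) converges exponentially in $p$th mean if $E\|\Phi_k\|^p=O(\lambda^k)$ for some $\lambda<1$. For $p=2$ this expectation is within a factor $N$ of the largest mean square error produced by a deterministic unit vector $v_0$.

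Bitmead and Anderson [1] proved that (2) converges exponentially with probability one for ergodic inputs of full rank. They asserted the same in mean square and based their treatment of noise on that assertion. They closed by asking for a simple rule connecting performance with $\mu$ and the input spectrum.

The familiar rules use the eigenvalues of $EX_kX_k'$, and rest on independence of the regressors [3] or on averaging [4]. Rigorous moment bounds for dependent data have required control of the dependence:

- Macchi and Eweda [5] assume finite memory.
- Guo [6] gives a sufficient condition of conditional excitation, which is also necessary for $\phi$-mixing data.
- Guo, Ljung and Wang [7] treat the unnormalized algorithm at small gain, with absolutely summable filters of mixing sequences as inputs.
- Durmus et al. [8] treat Markov data under drift conditions.

Nascimento and Sayed [9] observed that almost sure and mean square rates can differ. We know of no earlier result that says which spectra give exponential convergence in mean square, or what the rate is when they do not.

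We address both questions for Gaussian inputs. Under the conditions of Section II, the decay per step over $k$ steps is, up to constant factors,

$$\gamma_k=\frac{\mu}{\sqrt{1+\mu\Lambda_k}}, \tag{3}$$

where $\Lambda_k$ is the maximum of the spectrum after smoothing at resolution $1/k$. This quantity is not determined by $EX_kX_k'$, and it can tend to zero. In particular, the mean square assertion of [1] is false in general.

Section II states the results. Section III examines which practical conclusions survive the loss of exponential convergence, and Section IV lists open points. The proofs are in the Appendix.

## II. Main Results

Throughout, $N\ge3$. Except in Corollary 1, $\{x_k\}$ is real, stationary and Gaussian with mean zero. Since (2) is unaffected by scaling, we take the variance to be one. Write

$$Ex_0x_j=\int_{-\pi}^{\pi} e^{\mathrm ij\omega}F(d\omega),\qquad F(d\omega)=S(\omega)\frac{d\omega}{2\pi}+F_s(d\omega),$$

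with $F_s$ singular. The input is *nondeterministic* if $\int\ln S>-\infty$. Let $S_{\max}=\operatorname{ess\,sup}S$ if $F_s=0$, and $S_{\max}=\infty$ otherwise.

**Theorem 1.** *Let the input be nondeterministic, and let $0<\mu<2$ and $p>0$. Then (2) converges exponentially in $p$th mean if and only if $S_{\max}<\infty$. If $S_{\max}=\infty$, then $k^{-1}\ln E\|\Phi_k\|^p\to0$.*

To give the rate, take frequencies modulo $2\pi$ and define

$$S_k(\omega)=\pi k\,F\big([\omega-1/k,\ \omega+1/k]\big),\qquad \Lambda_k=\sup_\omega S_k(\omega). \tag{4}$$

The function $S_k$ has mean one, and $S_k\,d\omega/2\pi$ converges weakly to $F$. Hence $1\le\Lambda_k\le\min(\pi k,S_{\max})$ and $\Lambda_k\to S_{\max}$.

Fix $\theta\in(0,1)$ and let $\Omega=\{0,\pi\}\cup[\theta,\pi-\theta]$. We use two conditions.

**(H1)** $S\ge\theta$ on a set of Lebesgue measure at least $2\pi\theta$, and $0<\mu\le2-\theta$.

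**(H2)** $S_k(\omega)\ge\theta\Lambda_k$ for some $\omega\in\Omega$.

Any gain in $(0,2)$ and any spectrum with a nonzero absolutely continuous part satisfy (H1) for small $\theta$. Ideal band-limited noise qualifies, although it is perfectly predictable.

Condition (H2) excludes only dominant peaks that approach $0$ or $\pi$ without lying there. Suppose that, near each of these two points, $F$ consists of a possible atom at the point and a density. Suppose also that this density is either bounded or comparable to a decreasing function of the distance from the point. Then $S_k=O(1+S_k(0))$ near $0$, and likewise near $\pi$, while (H1) keeps $\sup_\Omega S_k$ away from zero for large $k$. So (H2) holds for small $\theta$ and all large $k$.

From now on $c$ and $C$ are positive constants that may change from line to line. They depend only on $N$ and $\theta$, and also on $p$ in statements about a fixed moment.

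**Theorem 2.** *Assume (H1), and let $p>0$ and $k\ge C$. With $\gamma_k$ as in (3),*

$$E\|\Phi_k\|^p\le2\exp(-ck\gamma_k). \tag{5}$$

*If (H2) also holds at this $k$, then*

$$E\|\Phi_k\|^p\ge\exp(-Ck\gamma_k). \tag{6}$$

Theorem 2 comes from bounds on the probability that the algorithm is slowed by a given factor $\rho$.

**Theorem 3.** *Assume (H1) and let $k\ge C$. For $\rho\ge C$,*

$$P\big\{\|\Phi_k\|\ge e^{-\mu k/\rho}\big\}\le(1+\rho/\Lambda_k)^{-ck}. \tag{7}$$

*For $1\le\rho\le ck^2$ and every $\omega\in\Omega$ with $S_k(\omega)>0$,*

$$P\big\{\|\Phi_k\|\ge e^{-\mu k/\rho}\big\}\ge\big(1+\rho/S_k(\omega)\big)^{-Ck}\exp(-C\mu ke^{-\rho}). \tag{8}$$

**Proofs:** See Appendix.

If (H2) holds and $\rho\ge\ln(1+\mu\Lambda_k)$, the last factor of (8) can be absorbed in the first. In their common range, the two bounds then determine the logarithm of the probability up to a constant factor.

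Theorem 2 gives the following orders as $k\to\infty$.

| Input | $\Lambda_k$ | $-\ln E\Vert\Phi_k\Vert^2$ |
|---|---|---|
| Bounded density | $S_{\max}$ | $\mu k/\sqrt{1+\mu S_{\max}}$ |
| Fractional ARIMA with memory $0<d<1/2$ | $k^{2d}$ | $\sqrt\mu\,k^{1-d}$ |
| Finitely many spectral lines in ARMA noise | $k$ | $\sqrt{\mu k}$ |

The second input is ergodic and of full rank. By the Gaussian maximal correlation theorem [13], covariances of bounded functions of finite blocks are $O(\tau^{2d-1})$ at lag $\tau$. It therefore meets the hypotheses of both Theorem 1 and Corollary 1 of [1]. Almost every realization converges exponentially, yet the mean square, which is dominated by rare realizations, does not.

Interleaving $N$ independent copies of this input gives the density $S(N\omega)$ and the same stretched exponential law. Each $X_k$ now has exactly the distribution it would have for white noise. The independence assumption would predict the decay $(1-\mu(2-\mu)/N)^k$, so it gives the wrong type of decay at every gain.

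The proof rests on two facts. The first is that a sinusoid of large amplitude $A$ excites at most two directions, while the normalization divides the learning rate in the others by $A^2$. Such a sinusoid persists for $k$ steps with probability about $\exp(-A^2k/\Lambda_k)$. Balancing $A^2k/\Lambda_k$ against $\mu k/A^2$, subject to $A\ge1$, leads to (3).

The second fact is that the input has no essentially cheaper way to slow the algorithm. It follows from the next lemma, whose bound does not involve the peaks.

**Lemma 1.** *Assume (H1), and put $\delta=\theta/20$ and $n=\lceil2N/\delta\rceil$. Cut $x_0,\dots,x_{m-1}$, where $m=nL$, into $L$ blocks of $n$ samples. Call a block $\varepsilon$-rich if the regressors lying wholly within it satisfy $\sum X_jX_j'\ge\varepsilon^2nI$. There is $\varepsilon_0(N,\theta)\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$P\{\text{fewer than }2\delta L\text{ blocks are }\varepsilon\text{-rich}\}\le\varepsilon^{\delta m}.$$

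Neither fact depends heavily on normality, and we obtain the following extension.

**Corollary 1.** *Let $x_k=\sum_{j\in\mathbb Z}h_j\xi_{k-j}$ with $\sum h_j^2=1$. Suppose the $\xi_j$ are i.i.d., with mean zero, variance one and $Ee^{t\xi_0}\le e^{Kt^2/2}$ for all real $t$. Assume (H1), let $p>0$, and allow the constants to depend on $K$. For $k\ge C$,*

$$E\|\Phi_k\|^p\le C\exp(-ck\gamma_k).$$

*If also (H2) holds and $\mu\Lambda_k\ge(\ln k)^2$, then (6) holds.*

Thus a bounded density suffices for exponential convergence in mean square even with binary innovations, and without absolute summability of $\{h_j\}$.

Several ingredients have precedents. The contraction estimate for one block is inequality (17) of [1]. The role of $S_{\max}$ in large deviations of the sample energy is known from Bryc and Dembo [10]. Combining a small-ball estimate with a separate energy bound is familiar from least squares identification [11]. Spectral lower bounds for rare Gaussian events are used in the study of persistence [12].

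Finally, the proofs of Theorems 2 and 3 allow the gain at time $j$ to be any measurable function $\mu_j$ of the input with values in $[\theta\mu,\mu]$. No variable gain rule of this kind can alter (3).

## III. Performance Implications

Assume a Gaussian input and (H1), and write $\|\cdot\|_p$ for the $L_p$ norm. In this section the constants do not depend on $p\ge1$.

When $\mu k\ge Cp$, use (7) with $\rho=\sqrt{p\mu k}$ and $\Lambda_k\le\pi k$. This gives $E\|\Phi_k\|^p\le2e^{-c\rho}$. For smaller $k$ use $\|\Phi_k\|\le1$. Together these yield

$$\|\Phi_k\|_p\le Ce^{-c\sqrt{\mu k/p}},\qquad \sum_{k\ge0}\|\Phi_k\|_p\le Cp/\mu. \tag{9}$$

By stationarity, (9) applies from any starting time. The error equation is linear, so we take $v_0=0$ and consider the driving terms separately.

**(a) Time variation of the parameter.** Suppose $|w^*_{k+1}-w^*_k|\le\Delta$. The increments may depend on the input in any way. Minkowski's inequality and (9) give $\|v_k\|_p\le Cp\Delta/\mu$. Optimizing Markov's inequality over $p$, we obtain

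$$P\{|v_k|>t\Delta/\mu\}\le Ce^{-ct}.$$

**(b) Measurement noise.** Add to $y_k$ a zero mean white noise $n_k$ of variance $\sigma^2$, independent of the input. The driving term is $\mu n_kX_k/|X_k|^2$. The Appendix shows that $EX_0X_0'\ge cI$. Since $N\ge3$, it follows that $E|X_0|^{-5/2}\le C$. By orthogonality and Hölder's inequality,

$$E|v_k|^2\le\mu^2\sigma^2\,\big\||X_0|^{-1}\big\|_{5/2}^2\sum_j\|\Phi_j\|_{10}^2\le C\mu\sigma^2.$$

The bounded variance anticipated in [1] therefore holds for these inputs, even where its premise fails.

**(c) Truncation errors.** Suppose the neglected term $n_k=\sum_{l\ge N}w_l^*x_{k-l}$ converges in mean square and has variance $\sigma_T^2$. It is Gaussian, so Hölder's inequality with exponents $20$, $20$ and $5/2$ gives $\|v_k\|_2\le C\sigma_T$. Combining the three effects, for any fixed $v_0$,

$$\limsup_{k\to\infty}E|v_k|^2\le C\big(\Delta^2/\mu^2+\mu\sigma^2+\sigma_T^2\big). \tag{10}$$

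This bound does not involve the peaks, and it does not require ergodicity.

**(d) Errors in the update matrix.** Here the peaks matter. Perturb each factor of (2) by a possibly random matrix of norm at most $\varepsilon$, and let $\gamma=\lim\gamma_k$.

If $\varepsilon<c\gamma$, every such perturbed product tends to zero in mean square. Indeed, each block bound $e^{-\beta_b}$ in (18) below becomes at most $e^{-\beta_b}+(1+\varepsilon)^n-1\le e^{-\beta_b+C\varepsilon}$. The product thus has norm at most $e^{C\varepsilon k}\Psi_k$, and (5) is proved with $\Psi_k$ in place of $\|\Phi_k\|$.

Conversely, one admissible perturbation multiplies every factor by $1+\varepsilon$. If (H2) holds for all large $k$, then (6) shows that the mean square diverges when $\varepsilon>C\gamma$. Under (H1) and (H2), the mean square stability margin is therefore of order

$$\mu/\sqrt{1+\mu S_{\max}}.$$

It grows like $\mu$ up to $\mu\approx1/S_{\max}$, and only like $\sqrt\mu$ beyond. By Theorem 1 it is zero for every nondeterministic input with $S_{\max}=\infty$.

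## IV. Conclusion

For nondeterministic Gaussian inputs and at least three taps, exponential convergence in mean square is equivalent to boundedness of the spectral density. Under (H1) and (H2), formula (3) gives the order of the exponent in terms of the gain and the spectrum. The bounds for additive disturbances hold however high the peaks are, whereas the tolerance of multiplicative errors vanishes as the peaks grow.

We have not determined sharp constants or their dependence on $N$. The exact order remains open when (H2) fails and when the spectrum is purely singular. For non-Gaussian linear inputs, our lower bound does not cover peaks that grow more slowly than $(\ln k)^2$.

## V. Appendix: Proofs

In parts (i) to (iii) we allow gains $\mu_j\in[\theta\mu,\mu]$. Put $e_j=u_j'v_j$. The recursion gives $|v_j|^2-|v_{j+1}|^2=\mu_j(2-\mu_j)e_j^2$, so

$$\theta^2\mu e_j^2\le|v_j|^2-|v_{j+1}|^2\le2\mu e_j^2. \tag{11}$$

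It also gives, for $i\le j$,

$$u_j'v_i=e_j+\sum_{l=i}^{j-1}\mu_l(u_j'u_l)e_l. \tag{12}$$

### (i) Upper Bound

Let $x=(x_0,\dots,x_{m-1})'$, with $m\le k$, have covariance $T$. Then $\operatorname{tr}T=m$ and

$$Ee^{z'x}\le e^{Kz'Tz/2}\quad\text{for all }z. \tag{13}$$

Here $K=1$, but we retain $K$ for use in part (v).

*The eigenvalues of $T$.* Let $T_0\le T$ be the Toeplitz matrix with density $\theta1_{\{S\ge\theta\}}$. Then $0\le T_0\le\theta I$ and $\operatorname{tr}T_0\ge\theta^2m$. Hence at least $\theta m/2=10\delta m$ eigenvalues of $T$ are at least $\theta^2/2$.

For the largest eigenvalue we use Gallagher's argument [14]. Divide the circle into arcs $\mathcal I$ with lengths in $[1/k,2/k]$. Each has $F$-measure at most $\Lambda_k/\pi k$. For $q(\omega)=\sum_{j<m}z_je^{\mathrm ij\omega}$,

$$\sum_{\mathcal I}\max_{\mathcal I}|q|^2\le k\int|q|^2+2\int|q|\,\Big|\frac{dq}{d\omega}\Big|\le6\pi k|z|^2.$$

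Thus $z'Tz=\int|q|^2dF\le6\Lambda_k|z|^2$.

*The input energy.* Average (13) over $z=\sqrt{2t}\,g$, where $g$ is standard normal and $t=1/(24K\Lambda_k)$. This gives

$$Ee^{t|x|^2}\le\det(I-2KtT)^{-1/2}\le e^{2Ktm}.$$

Consequently

$$P\{|x|^2>Dm\}\le\exp\big(-Dm/(48K\Lambda_k)\big)\qquad(D\ge4K). \tag{14}$$

*Convolution matrices.* For a unit vector $v\in\mathbb R^N$, let $V(\omega)=|\sum_lv_le^{\mathrm il\omega}|^2$. The sum of the moduli of the coefficients of a polynomial of degree less than $N$ is at most $2^N$ times its Mahler measure. Therefore

$$V\le N,\qquad \frac1{2\pi}\int\ln V\ge-N\ln4. \tag{15}$$

Define $\kappa$ by $\ln\kappa^{-2}=\delta^{-1}\ln(N4^N)$. By (15), $V<\kappa^2$ on at most a fraction $\delta$ of the circle. With (H1), this proves $EX_0X_0'\ge cI$.

For $y\in\mathbb R^n$, let $H(y)$ be the $(n-N+1)\times N$ matrix whose rows are the regressors contained in $y$. Multiplying the matrix of the map $y\mapsto H(y)v$ by its transpose gives the Toeplitz matrix of $V$ of order $n-N+1$. Its eigenvalues are at most $N$. Their geometric mean is at least that of $V$ [15], hence at least $4^{-N}$. So at most $\delta n$ of them are below $\kappa^2$. It follows that $|H(y)v|\ge\kappa|y|$ on a subspace of codimension at most $\delta n+N$.

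*Proof of Lemma 1.* For now allow any $n\ge2N/\delta$, any $\varepsilon\le1$, and parameters $M,R\ge1$.

Let $|x|_*$ be the $\ell^1$ norm of $x$ in an orthonormal eigenbasis of $T$. It is the maximum of $2^m$ linear forms, each of variance $m$. By (13),

$$P\{|x|_*>Rm\}\le2^me^{-R^2m/2K}.$$

Suppose $|x|_*\le Rm$. Round each coordinate in this basis towards zero to a multiple of $MR$, and call the result $\tilde x$. Then $z=x-\tilde x$ satisfies $|z|^2\le M^2R^2m$. The number of possible $\tilde x$ is at most the number of integer vectors of $\ell^1$ norm at most $m/M$. For each $t\in(0,1)$, this number satisfies

$$\mathcal N_M\le t^{-m/M}\Big(\frac{1+t}{1-t}\Big)^m. \tag{16}$$

Suppose also that fewer than $2\delta L$ blocks are rich. Write $y^b$ for block $b$ of a vector $y$. At most $\delta L$ blocks have $|z^b|^2>M^2R^2n/\delta$. So there is a set $\mathcal B$ of at least $(1-3\delta)L$ blocks which are not rich and have $|z^b|^2\le M^2R^2n/\delta$.

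For $b\in\mathcal B$, choose a unit vector $v^b$ with $|H(x^b)v^b|\le\varepsilon\sqrt n$. Approximate it by a point $\hat v^b$ of a fixed $\tau$-net of the unit sphere, where $\tau=\varepsilon\sqrt{\delta/N}/(MR)$. The net can be chosen with at most $(3/\tau)^N$ points.

Let $\Pi_b$ project onto the orthogonal complement of the columns of $H(\tilde x^b)$. This removes the large part of the input, because $\Pi_bH(x^b)=\Pi_bH(z^b)$. Since $\|H(z^b)\|\le\sqrt N|z^b|$, we obtain

$$|\Pi_bH(x^b)\hat v^b|\le2\varepsilon\sqrt n.$$

Thus $|Gx|\le2\varepsilon\sqrt m$ for the linear map $Gy=(\Pi_bH(y^b)\hat v^b)_{b\in\mathcal B}$. This map belongs to a deterministic family with at most $\mathcal N_M2^L(3/\tau)^{NL}$ members.

Fix a member $G$. In each block of $\mathcal B$, restrict $y^b$ to the subspace found above, and require $H(y^b)\hat v^b$ to be orthogonal to the columns of $H(\tilde x^b)$. Set the other blocks to zero. We obtain a subspace on which $|Gy|\ge\kappa|y|$, of codimension at most

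$$3\delta m+(\delta n+2N)L\le5\delta m.$$

Intersect it with the span of the eigenvectors of $T$ having eigenvalue at least $\theta^2/2$. The intersection has dimension $d\ge5\delta m$, and $T$ dominates $\theta^2/2$ times the projection onto it. So $GTG'$ has at least $d$ eigenvalues no smaller than $\theta^2\kappa^2/2$.

Standardizing the top $d$ principal components of $Gx$ gives a matrix $U$ with $UTU'=I_d$ and $|Gx|\ge\theta\kappa|Ux|/\sqrt2$. Hence the probability in the lemma is at most

$$2^me^{-R^2m/2K}+\mathcal N_M2^L(3/\tau)^{NL}\sup_UP\{|Ux|\le C_1\varepsilon\sqrt d\}, \tag{17}$$

where $C_1\ge1$ is independent of $n$, $M$, $R$ and $\varepsilon$.

For Gaussian inputs $Ux$ is standard normal, so the last probability is at most $(2C_1\varepsilon)^d$. Take $M=1$, $R=1/\varepsilon$ and $t=1/2$. As $2NL\le\delta m$, for small $\varepsilon$ the bound (17) is at most

$$2^me^{-m/2\varepsilon^2}+C^m\varepsilon^{4\delta m}\le\varepsilon^{\delta m}.$$

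This proves Lemma 1.

*Proof of (7).* Take $L=\lfloor k/n\rfloor$. For block $b$, put

$$\beta_b=\frac{\theta^2\mu}{2(1+2n)^2}\,\lambda_{\min}\Big(\sum u_ju_j'\Big),$$

summing over the regressors within the block. If $i$ is the first index of this sum, (12) gives $\sum(u_j'v_i)^2\le(1+2n)^2\sum e_j^2$. By (11), as in [1], the product over the block has norm at most $e^{-\beta_b}$. Hence

$$\|\Phi_k\|\le\Psi_k:=\exp\Big(-\sum_b\beta_b\Big). \tag{18}$$

Suppose $|x|^2\le Dm$ and at least $2\delta L$ blocks are rich. Then at least $\delta L$ rich blocks have energy at most $Dn/\delta$. In each of these, $\sum u_ju_j'\ge(\delta\varepsilon^2/D)I$. Thus $-\ln\Psi_k\ge c_1\mu k\varepsilon^2/D$.

Choose $D=c_1\rho\varepsilon^2/2$. Provided $D\ge4$, Lemma 1 and (14) give

$$P\{\Psi_k\ge e^{-\mu k/\rho}\}\le\varepsilon^{\delta m}+\exp(-c\rho\varepsilon^2m/\Lambda_k). \tag{19}$$

Put $y=\rho/\Lambda_k$ and $\varepsilon^2=\varepsilon_0^2/\sqrt{1+y}$. Since $y\le\rho$, the proviso holds for $\rho\ge C$. Since $y/\sqrt{1+y}\ge\ln(1+y)$, the right side of (19) is at most $2(1+y)^{-ck}$.

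Finally, $k\ln(1+y)\ge k\ln(1+\rho/\pi k)$, which is large when $k$ and $\rho$ are large. The factor 2 can therefore be absorbed by decreasing $c$. This proves (7), with $\Psi_k$ in place of $\|\Phi_k\|$.

### (ii) Lower Bound

We begin with a deterministic estimate. Let $\ell=\lceil1/\mu\rceil$. In this part, sums of $\eta_j^2$ run over even $j$ with $0\le j<k$.

**Lemma 2.** *Let $W$ be a proper subspace of $\mathbb R^N$ and let $\alpha>0$. For even $j<k$, let $\bar u_j,\bar u_{j+1}\in W$ be unit vectors such that*

$$(\bar u_j'f)^2+(\bar u_{j+1}'f)^2\ge\alpha|f|^2\qquad(f\in W).$$

*Put $\eta_j^2=|u_j-\bar u_j|^2+|u_{j+1}-\bar u_{j+1}|^2$. There are positive $\varepsilon_1$ and $C$, depending only on $\alpha$ and $\theta$, with the following property. If $\mu\sum\eta_j^2\le\varepsilon_1$ over every run of at most $\ell$ consecutive even indices, then*

$$\|\Phi_k\|\ge\exp\Big(-C\mu\sum\eta_j^2\Big).$$

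*Proof.* Let $\Pi$ project onto $W^\perp$, and start from a unit vector $v_0\in W^\perp$. Put

$$g_j=1-\frac{|\Pi v_j|^2}{|v_j|^2},\qquad d_j=1-\frac{|v_{j+2}|^2}{|v_j|^2}.$$

Consider one pair of steps, scaled so that $|v_j|=1$. By (12), $e_j^2+e_{j+1}^2$ is within a factor 9 of $(u_j'v_j)^2+(u_{j+1}'v_j)^2$. The hypothesis and (11) then give

$$c\mu g_j-C\mu\eta_j^2\le d_j\le C\mu(g_j+\eta_j^2). \tag{20}$$

Since $|\Pi u_i|\le|u_i-\bar u_i|$, we also have

$$|\Pi v_{j+2}|^2\ge1-g_j-2\mu\eta_j(e_j^2+e_{j+1}^2)^{1/2}\ge1-g_j-\tfrac14d_j-C\mu\eta_j^2.$$

Hence $(1-d_j)g_{j+2}\le g_j-\frac34d_j+C\mu\eta_j^2$. As long as $g_j\le1/4$ and $d_j\le1/2$, this implies

$$g_{j+2}+\tfrac12d_j\le g_j+C\mu\eta_j^2. \tag{21}$$

By (20) it follows that $g_{j+2}\le(1-c\mu)g_j+C\mu\eta_j^2$, where we may take $c\le1/2$.

Now $g_0=0$ and $(1-c\mu)^\ell\le e^{-c}$. Iterating, and grouping the terms in runs of length $\ell$, gives $g_j\le C\varepsilon_1$. Then $d_j\le C\varepsilon_1$ by (20). For small $\varepsilon_1$, the two provisos therefore hold at every stage, by induction.

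Summing (21) gives $\sum d_j\le C\mu\sum\eta_j^2$. The lemma follows from $|v_k|^2\ge\prod(1-d_j)\ge\exp(-2\sum d_j)$. ∎

*A nearly sinusoidal shift.* We now use the $m=k+N$ samples $x=(x_{1-N},\dots,x_k)'$. For any $\omega$ with $S_k(\omega)>0$, let $\mathcal I=[\omega-1/k,\omega+1/k]$ and define

$$b_j=\frac1{F(\mathcal I)}\int_{\mathcal I}e^{\mathrm ij(\nu-\omega)}F(d\nu),\qquad a_j=\operatorname{Re}\big(b_je^{\mathrm ij\omega}\big). \tag{22}$$

For $|j|\le k$ we have $|b_j|\le1$, $\operatorname{Re}b_j\ge\cos1>1/2$ and $|b_{j+1}-b_j|\le1/k$.

Write $x_j=\int e^{\mathrm ij\nu}Z(d\nu)$ and put $Y=\operatorname{Re}Z(\mathcal I)/F(\mathcal I)$. Then

$$Ex_jY=a_j,\qquad EY^2\le1/F(\mathcal I)=\pi k/S_k(\omega). \tag{23}$$

Weighting the probability measure by $\exp(AY-A^2EY^2/2)$ shifts $x$ by $Aa$. For a symmetric set $\mathcal K$, the symmetry of $(x,Y)$ therefore gives

$$P\{x\in Aa+\mathcal K\}\ge e^{-A^2EY^2/2}P\{x\in\mathcal K\}. \tag{24}$$

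*Inputs near the shift.* Let $\omega\in\Omega$. For complex $\beta$, put $f(\beta)=(\operatorname{Re}(\beta e^{-\mathrm il\omega}))_{l=0}^{N-1}$, and let $W$ be the range of $f$. Then $\dim W\le2<N$.

For even $j$, let $\bar u_j$ and $\bar u_{j+1}$ be the normalizations of $f(b_je^{\mathrm ij\omega})$ and $f(b_je^{\mathrm i(j+1)\omega})$. The latter two vectors have length at least $c$, and the hypothesis on $\bar u_j,\bar u_{j+1}$ in Lemma 2 holds with $\alpha=c$. For $\omega\in\{0,\pi\}$, this is because $\dim W=1$ and $\operatorname{Re}b_j>1/2$. For $\omega\in[\theta,\pi-\theta]$, the two vectors are a basis of $W$, and the bounds are uniform by compactness.

Suppose $x$ is a positive multiple of $Aa+y$. The bound on the increments of $b_j$ gives

$$\eta_j^2\le C\Big(k^{-2}+A^{-2}\sum_{i=j-N+1}^{j+1}y_i^2\Big).$$

Divide the $m$ sample times into consecutive groups of $\ell$, the last possibly shorter. Define

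$$\mathcal K=\Big\{y:\ |y|^2\le2m,\ \text{ and }\textstyle\sum y_i^2\le8\rho\ell\text{ on every group}\Big\}.$$

Take $A^2=C_2\rho$ with $C_2$ large. Since $\mu\ell\le3$, Lemma 2 applies for $y\in\mathcal K$ and $k\ge C$. For $\rho\le ck^2$ it yields

$$-\ln\|\Phi_k\|\le C\mu k(k^{-2}+A^{-2})\le\mu k/\rho. \tag{25}$$

*Proof of (8).* The first constraint in $\mathcal K$ holds for $x$ with probability at least $1/2$. By convexity and $Ee^{x_0^2/4}=\sqrt2$, each group constraint fails with probability at most $\sqrt2e^{-2\rho}\le e^{-\rho}$.

The Gaussian correlation inequality [16] states that a centred Gaussian measure gives an intersection of symmetric convex sets at least the product of their measures. There are at most $\mu m+1$ groups, so

$$P\{x\in\mathcal K\}\ge c\exp(-C\mu ke^{-\rho}).$$

A change of variables on the support of $x$ shows that $P\{x\in\varepsilon\mathcal K\}\ge\varepsilon^mP\{x\in\mathcal K\}$ for $\varepsilon\le1$. Put $s=\rho/S_k(\omega)$ and $\varepsilon^2=1/(1+s)$. By (23) and (24),

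$$P\{x\in\varepsilon(Aa+\mathcal K)\}\ge c\,(1+s)^{-m/2}\exp\Big(-\frac{Cks}{1+s}-C\mu ke^{-\rho}\Big).$$

On this event (25) holds. Now use $s/(1+s)\le\ln(1+s)$. The leading constant can be absorbed because $s\ge1/\pi k$. This proves (8) and completes Theorem 3.

### (iii) Proof of Theorem 2

For (5), take $\rho=C\sqrt{1+\mu\Lambda_k}$ in (7). Then $\rho/\Lambda_k$ is bounded above by a constant and below by $\mu/\rho$. Therefore

$$E\Psi_k^p\le e^{-p\mu k/\rho}+(1+\rho/\Lambda_k)^{-ck}\le2e^{-ck\gamma_k}.$$

For (6), first suppose $\mu\Lambda_k\ge1/2$ and take $\rho=\sqrt{1+\mu\Lambda_k}$. Then $\rho/\Lambda_k\le3\gamma_k$ and $\mu e^{-\rho}\le\gamma_k$. By (8) and (H2), $\|\Phi_k\|\ge e^{-k\gamma_k}$ with probability at least $e^{-Ck\gamma_k}$.

If instead $\mu\Lambda_k<1/2$, then $\mu<1/2$, and $\|\Phi_k\|\ge(1-\mu)^k\ge e^{-Ck\gamma_k}$ for every input.

### (iv) Proof of Theorem 1

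Condition (H1) holds for small $\theta$, so sufficiency follows from (5).

Let $S_{\max}=\infty$. Suppose first that $F$ has an atom at $0$ or $\pi$, or lacks a bounded density on some closed subinterval of $(0,\pi)$. Then $\sup_\Omega S_k\to\infty$ for small $\theta$. For each fixed $\rho\ge1$, (8) gives

$$\liminf k^{-1}\ln E\|\Phi_k\|^p\ge-p\mu/\rho-C\mu e^{-\rho}.$$

Letting $\rho\to\infty$ settles this case, since $\|\Phi_k\|\le1$.

In the remaining case $F_s=0$, and $S$ is essentially unbounded in every neighbourhood of $0$, or in every neighbourhood of $\pi$. Replacing $x_j$ by $(-1)^jx_j$ leaves $\|\Phi_k\|$ unchanged, so we may assume the former.

The new difficulty is that a slow sinusoid spends long intervals near zero, where the rest of the input dominates. We shall alter the input on those intervals, and then show that undoing the alteration costs little.

Fix $\zeta\in(0,1)$. It suffices to show, for all large $k$, that

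$$P\{\|\Phi_k\|\ge e^{-C\zeta k}\}\ge e^{-C\zeta k}, \tag{26}$$

with $C$ depending only on $N$.

*Step 1: slowly turning inputs.* Call a sequence of nonzero numbers $y_j$ *gentle* if its ratios $r_j=y_{j-1}/y_j$ lie in $[-2,2]$ and change by at most $\chi$ per step. Its regressors are proportional to $(1,r_j,r_jr_{j-1},\dots)'$, so $\min_\pm|u_{j+1}\pm u_j|\le C\chi$.

Start from a unit vector $v_0\perp u_0$ and put $q_j=|e_j|/|v_j|$. Then

$$|v_{j+1}|^2\ge(1-q_j^2)|v_j|^2,\qquad q_{j+1}\le\frac{|1-\mu|\,q_j}{\sqrt{1-q_j^2}}+C\chi.$$

Choose $q>0$ with $\sqrt{1-q^2}>\max(|1-\mu|,e^{-\zeta})$. For small enough $\chi\in(0,1)$, induction gives $q_j\le q$. Fix such a $\chi$. Every gentle input then has $\|\Phi_k\|\ge e^{-\zeta k}$.

A gentle sequence can pass from the constant value $1$ to the constant value $-1$ in finitely many steps. Let the ratios fall slowly from $1$ to $\chi/2$, take the value $-\chi/2$ once, and climb from $\chi/2$ back to $1$. Then append enough equal ratios in $(1,1+\chi)$ to make the product exactly $-1$, and finish with a ratio $1$. Fix one such finite sequence, and call it the *reversal*.

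*Step 2: altering the input.* Choose $B$ with $P\{|x_0|\le B\}\ge e^{-\zeta}$. Choose $M$ large in terms of $B$, $\chi$, $N$ and the reversal. Let $A\ge M$, to be fixed in Step 4.

Take a Lebesgue point $\omega\in(0,1/A)$ of $S$ with $S(\omega)>A^2/\zeta$, and define $a$ by (22). For large $k$, (23) gives $A^2EY^2\le\pi\zeta k$.

Also $a_j=|b_j|\cos\phi_j$, where for large $k$ the increments of $\phi_j$ lie in $[\omega/2,2\omega]$, and $A|a_{j+1}-a_j|\le2$. Let $J$ be the set of sample times with $A|a_j|<M$. These facts imply the following:

- $|J|\le CmM/A$, with $C$ an absolute constant.
- The sign changes of $a$ are at least $A$ steps apart.
- Every sample time within $M/3$ of a sign change belongs to $J$.

Let $\mathcal C$ be the cube $\{y:\max_j|y_j-Aa_j|\le B\}$. For $y\in\mathcal C$, define $y^*$ as follows. Off $J$, keep $y$. On $J$, use $M\operatorname{sign}a_j$, with $\operatorname{sign}0=1$. Then overwrite the samples just after each sign change with $\pm M$ times the reversal, truncated if it runs past the last sample.

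Outside the reversals, the ratios of $y^*$ are within $(2+2B)/(M-B)$ of one. So for large $M$ the sequence $y^*$ is gentle, and all its entries have modulus at least one.

There is a number $R\ge1$, independent of $A$ and $k$, with two further properties. The vectors $y_J$ and $y_J^*$ lie in $[-R,R]^J$. Every regressor of $y\in\mathcal C$ that involves an index of $J$ has length at most $R$.

*Step 3: a polynomial inequality.* Let $\mathcal P$ be a nonzero polynomial in $d$ variables with values in a normed space, of degree at most $2N$ in each variable. Then

$$\int_{[-R,R]^d}\|\mathcal P\|^{-1/(4N)}\le(8R)^d\Big(\max_{[-R,R]^d}\|\mathcal P\|\Big)^{-1/(4N)}. \tag{27}$$

For $d=1$, scale to $R=1$. Apply a norming functional at a maximum point $t^*$, and factor the resulting scalar polynomial. Each root $z$ satisfies

$$\frac{|t^*-z|}{|t-z|}\le1+\frac2{|t-\operatorname{Re}z|}.$$

The square root of the right side has integral at most 8 over $[-1,1]$, so Hölder's inequality gives (27).

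For $d>1$, integrate out the first variable. Then regard $\mathcal P$ as a polynomial in the others, whose values are polynomials in the first variable with the maximum norm. Induction completes the proof.

*Step 4: undoing the alteration.* Let $Q$ be the law of $Aa+x$, and let $T$ be its covariance. The correlation inequality gives $Q(\mathcal C)\ge e^{-\zeta m}$.

Since $\ln S$ is integrable, there is $s\in(0,1)$, independent of $A$, with $(2\pi)^{-1}\int\ln(1+s/S)<\zeta$. Szegő's theorem [15] states that $m^{-1}\ln\det T\to(2\pi)^{-1}\int\ln S$. Applying it also to $S+s$ gives $\det(I+sT^{-1})\le e^{\zeta m}$ for large $m$.

Under $Q$, the conditional law of $y_J$ given the other coordinates is Gaussian with inverse covariance $(T^{-1})_{JJ}$. Moreover

$$\det\big(s(T^{-1})_{JJ}\big)\le\det\big(I+s(T^{-1})_{JJ}\big)\le\det(I+sT^{-1}).$$

The conditional density is therefore at most $s^{-|J|/2}e^{\zeta m/2}$. We now fix $A$ so large that $|J|\ln(8R/\sqrt s)\le\zeta m$.

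Fix the coordinates off $J$ within their ranges in $\mathcal C$. Let $\mathcal P(y_J)$ be $\Phi_k(y)$ multiplied by $|X_j|^2$ for every regressor in (2) that involves an index of $J$. There are at most $N|J|$ such regressors. The result is a matrix polynomial of degree at most $2N$ in each variable. By Steps 1 and 2, $\|\mathcal P(y_J^*)\|\ge e^{-\zeta k}$.

Inequality (27), Markov's inequality and the density bound now give

$$Q\big\{y\in\mathcal C:\ \|\mathcal P\|\le e^{-16N\zeta m-\zeta k}\big\}\le e^{2\zeta m}e^{-4\zeta m}\le\tfrac12e^{-\zeta m}$$

for large $m$. On the rest of $\mathcal C$,

$$\|\Phi_k\|\ge R^{-2N|J|}\|\mathcal P\|\ge e^{-C\zeta k}.$$

So the event $\mathcal E$ in (26) has $Q(\mathcal E)\ge\frac12e^{-\zeta m}$. The Cauchy–Schwarz inequality, applied to the change of measure, gives $P(\mathcal E)\ge Q(\mathcal E)^2e^{-A^2EY^2}$. This proves (26) and Theorem 1.

### (v) Proof of Corollary 1

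The linear process satisfies (13), so (14) and (17) remain valid. In (17), $Ux$ is the image of $\{\xi_j\}$ under a matrix with $d$ orthonormal rows. The Hanson–Wright inequality [17], extended to infinite sums by truncation, gives $P\{|Ux|\le\sqrt d/2\}\le2e^{-cd}$.

Take $\varepsilon=1/(2C_1)$ and $R=2\sqrt K$. By (16) with $t=1/M$, choosing first $M$ and then $n$ large makes the logarithm of the counting factor in (17) an arbitrarily small multiple of $m$. Hence (17) is at most $3e^{-cm}$. For $\rho\ge C$, the argument for (19) now gives

$$P\{\Psi_k\ge e^{-\mu k/\rho}\}\le3e^{-ck}+e^{-c\rho k/\Lambda_k}.$$

The upper bound follows as in part (iii).

For the lower bound, choose $\omega$ by (H2), and put $\rho=\sqrt{1+\mu\Lambda_k}\ge\ln k$ and $A^2=C_2\rho$. Formulae (22) and (23) use only second moments, and here $Y=\sum t_i\xi_i$. The Cauchy–Schwarz inequality on $\mathcal I$ gives

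$$|t_i|\le\frac1{F(\mathcal I)}\int_{\mathcal I}\sqrt S\,\frac{d\nu}{2\pi}\le S_k(\omega)^{-1/2}.$$

Thus $A^2t_i^2\le CC_2/\rho$, which is uniformly small for large $k$.

Let $\psi(\xi)=(\operatorname{sign}\xi-E\operatorname{sign}\xi_0)/E|\xi_0|$. Then $|\psi|\le C$, $E\psi(\xi_0)=0$ and $E\xi_0\psi(\xi_0)=1$. Define a product measure $Q$ by weighting the law of $\xi_i$ with $1+At_i\psi(\xi_i)$. For large $k$ these weights lie in $[1/2,3/2]$, and

$$E(dQ/dP)^2\le\exp\Big(CA^2\sum t_i^2\Big)\le e^{Ck\gamma_k}.$$

Under $Q$ the $\xi_i$ are independent with means $At_i$. After centring they are uniformly sub-Gaussian, with a constant depending only on $K$. Hence, with $Q$-probability at least $1/2$, the vector $y=x-Aa$ satisfies

$$|y|^2\le Cm,\qquad \max_jy_j^2\le C\ln k\le C\rho,$$

with $C$ independent of $C_2$.

These imply the constraints defining $\mathcal K$, up to constants, so (25) holds when $C_2$ is large enough. By the Cauchy–Schwarz inequality, $\|\Phi_k\|\ge e^{-k\gamma_k}$ with $P$-probability at least $\frac14e^{-Ck\gamma_k}$. Since $k\gamma_k\ge c$ here, (6) follows. ∎
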